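# ON THE STABILITY OF THE SECOND ORDER GAP IN MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** – At a local vector minimum point, the first order necessary condition may extend to the convex hull of the contingent cone, while the second order one fails on the convex hull of a second order contingent set. We ask how many objectives are needed for this gap to survive every small $C^2$ perturbation of the objectives, the feasible region being fixed. The least number is two for closed regions, four for semialgebraic (more generally, tame) regions, and five for finite unions of polyhedra. In the last two classes we also find the sharp generic bound for the dimension of the set of gap points. As an application, consider a tame problem with at most three objectives. After almost every linear perturbation, Guignard type conditions yield the second order multipliers rule at every minimum point satisfying the first order one, with no convexity assumption.

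**Keywords:** Second order contingent set, gap between scalar and multiobjective optimization, Guignard type conditions, generic properties, tame sets.

## 1. INTRODUCTION

The necessary optimality conditions of a scalar problem are linear inequalities on tangent sets, so they extend to the closed convex hulls of these sets. This is why the Guignard constraint qualification and its second order version [13] produce multipliers. Wang and Yang [20] showed that the extension fails at first order when there are several objectives. This gap was discussed further in [1, 5], and the weakest first order qualifications for multiobjective problems were identified in [12, 18]. Bigi and Castellani [2] found a gap at second order too, in a problem with two objectives which has none at first order. For this reason, their multipliers rule under the Guignard second order qualification assumes generalized convexity.

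The first order gap is robust. Take $f(x)=(x_1-2x_2,\,x_2-2x_1)$ on $\{x\in\mathbb R^2_+: x_1x_2=0\}$: the origin is a local minimum point with a gap, and remains so for all nearby objectives. The example of [2], instead, needs both gradients to vanish along a tangent direction. So it is natural to ask whether the second order gap can always be removed by a small change of the objectives. We keep the feasible region fixed, since perturbing the constraints would destroy structures such as complementarity or bounded rank.

As far as we know, this question has not been considered. Generic optimality conditions for scalar problems go back to [17]. The closest results to ours are those of [3, 7], where almost every linear perturbation of a scalar semialgebraic problem is shown to reduce, near each critical point, to a smooth problem on a manifold. They do not settle the multiobjective case, because the weighted sums of $\ell$ objectives form a family with $\ell-1$ parameters, in which degenerate members may be unavoidable. Generic smooth multiobjective problems on manifolds have been studied by transversality (see [15] and its references), but no gap occurs on a manifold. Second order contingent sets of singular semialgebraic sets are studied in [14].

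We show that the answer depends on the number of objectives and on the class of the region. First, we prove that second order contingent sets obey an invariance law: if a direction moves in a manifold, then generically its second order contingent set is invariant under the tangent space of that manifold.

Then, we combine this law with a dimension count. On a tame region, after almost every linear perturbation of $\ell$ objectives of class $C^2$, the points with a second order gap and no first order gap form a set of dimension at most $\ell-4$, empty if $\ell\le 3$. For finite unions of polyhedra the bound is $\ell-5$.

Next, we show that both bounds are attained on open sets of objectives. We also construct a compact region on which the gap is stable with two objectives, so tameness cannot be omitted. Finally, we deduce a multipliers rule for at most three objectives, in which the multipliers of the objectives do not depend on the direction.

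## 2. PRELIMINARIES

Throughout, $X\subseteq\mathbb R^n$ is closed, $f:\mathbb R^n\to\mathbb R^\ell$ is of class $C^2$, and $J:=\{1,\dots,\ell\}$. Inequalities between vectors hold in every component. A subscript $I\subseteq J$ selects components of a vector or rows of a matrix. For $A\in\mathbb R^{\ell\times n}$, we denote by $f+A$ the map $x\mapsto f(x)+Ax$. The tangent space of a manifold $M$ at $x$ is $T_xM$.

A point $x\in X$ is a *local vector minimum point* of $f$ on $X$ if no $x'\in X$ near $x$ satisfies $f(x')<f(x)$. It is *strict* if no other $x'\in X$ near $x$ satisfies $f(x')\le f(x)$. The *second order contingent set* is
$$T^2(X,x,d):=\{w:\ \exists\, t_k\downarrow0,\ w_k\to w \text{ with } x+t_kd+\tfrac12t_k^2w_k\in X\}.$$
The contingent cone is $T(X,x)=T^2(X,x,0)$, and $T^2(X,x,d)$ is empty unless $d\in T(X,x)$. Changes of the parameter $t$ give
$$T^2(X,x,sd)=s^2\,T^2(X,x,d)\quad(s>0),\qquad T^2(X,x,d)+\mathbb Rd=T^2(X,x,d).\tag{1}$$
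The set of *descent directions* is $D(f,x):=\{d:\nabla f(x)d\le0\}$, and $J(x,d):=\{j\in J:\nabla f_j(x)d=0\}$.

**THEOREM 2.1** ([2], Theorem 3.1): *Let $x$ be a local vector minimum point and $d\in D(f,x)$. Then no $w\in T^2(X,x,d)$ satisfies*
$$\nabla f_j(x)w+\nabla^2f_j(x)(d,d)<0,\qquad j\in J(x,d).\tag{2}$$

**DEFINITION 2.1:** A local vector minimum point $x$ has a *gap in the direction* $d\in D(f,x)$ if (2) has a solution in $\operatorname{cl\,conv}T^2(X,x,d)$. The set $G(f,X)$ of *second order gap points* consists of the local vector minimum points which have a gap in some direction, but none in the direction $0$. The second order gap is *stable* if there is a closed ball $K$ such that $G(\tilde f,X)\neq\emptyset$ for every $C^2$ map $\tilde f$ close enough to $f$ in the norm of $C^2(K)$.

**DEFINITION 2.2:** A *weight* at $x$ is a nonzero $\theta\in\mathbb R^\ell_+$ such that $\theta\nabla f(x)$ is nonnegative on $T(X,x)$. A weight is *uniform* if
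$$\theta\,[\nabla f(x)w+\nabla^2f(x)(d,d)]\ge0\qquad\forall\, w\in T^2(X,x,d)\tag{3}$$
holds for every $d\in D(f,x)$. We denote by $G^*(f,X)$ the set of local vector minimum points which have a weight but no uniform weight.

By separation, there is no gap in the direction $0$ exactly when a weight exists. If $\theta$ is a weight and $d\in D(f,x)\cap T(X,x)$, then
$$\theta\nabla f(x)d=0\qquad\text{and}\qquad\theta_j=0\quad\forall j\notin J(x,d).\tag{4}$$
Since (3) extends to the closed convex hull, a uniform weight excludes a gap in every direction. Hence $G(f,X)\subseteq G^*(f,X)$.

We need the following theorem of the alternative for nonconvex cones. Cones are understood to contain the origin.

**LEMMA 2.1:** *Let $E\subseteq\mathbb R^I$ be a subspace of codimension at most two, $C$ a cone with $C+E=C$, and $y\in\mathbb R^I$. Suppose that neither $\operatorname{conv}C$ nor $y+C$ contains a negative vector. Then some nonzero $\theta\in\mathbb R^I_+$ is nonnegative on $C\cup\{y\}$.*

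*Proof:* By Carathéodory's theorem for cones in $\mathbb R^I/E$, each element of the convex cone $\operatorname{conv}C+\mathbb R_+y$ is, modulo $E$, a nonnegative combination of two elements of $C\cup\{y\}$. Thus this cone is the union of $\operatorname{conv}C$ and the sets $s(y+C)$, $s>0$. It contains no negative vector, so it can be separated from $-\operatorname{int}\mathbb R^I_+$. $\square$

*Definable* means definable in a fixed o-minimal structure on the real field; the reader may think of semialgebraic sets. We call $X$ *tame* if its intersection with every closed ball is definable. Regions given by finitely many real analytic equalities and inequalities on $\mathbb R^n$ are tame, for the structure of globally subanalytic sets. We use the following facts [19].

- Sets described by first order formulas involving definable sets are definable. A bounded definable function of one variable has one-sided limits.
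- A definable set has a finite partition into definable $C^2$ manifolds. It can be chosen to satisfy Whitney's condition (a): if $M,M'$ are members, $x_k\in M'$, $x_k\to x\in M$ and $T_{x_k}M'$ converges, then the limit contains $T_xM$.
- The dimension of a definable set equals its Hausdorff dimension and the dimension of its closure. It is at least the dimension of any projection, and at most that dimension plus the largest dimension of a fibre.
- A definable subset of a definable manifold $M$ with empty interior in $M$ has dimension less than $\dim M$.

## 3. INVARIANCE OF THE SECOND ORDER CONTINGENT SET

The first lemma needs no regularity of $X$. Its proof adapts a category argument from the theory of cluster sets [6].

**LEMMA 3.1:** *Let $x\in X$ and let $Z\subseteq\mathbb R^n$ be a $C^1$ manifold. For all $d\in Z$ outside a meagre subset of $Z$,*
$$T^2(X,x,d)+T_dZ=T^2(X,x,d).$$

*Proof:* For an open ball $K$ with rational centre and radius, and an integer $m\ge1$, set
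$$F_{K,m}:=\{d\in Z:\ x+td+\tfrac12t^2w\notin X\ \ \forall\, t\in\,]0,1/m[,\ \forall\, w\in K\}.$$
Since $K$ is open, $F_{K,m}$ is closed in $Z$. So the union of the relative boundaries of these sets is meagre. Take $d$ outside this union, $v\in T_dZ$ and $w\notin T^2(X,x,d)$.

There are $K\ni w$ and $m$ with $d\in F_{K,m}$, and $d$ is then interior to $F_{K,m}$. Choose a curve $d(t)=d+\frac12tv+o(t)$ in $Z$. If $w+v$ belonged to $T^2(X,x,d)$, then $X$ would contain points
$$x+t_kd+\tfrac12t_k^2(w+v+o(1))=x+t_kd(t_k)+\tfrac12t_k^2(w+o(1)).$$
This is impossible, because $d(t_k)\in F_{K,m}$ for large $k$. Hence the complement of $T^2(X,x,d)$ is invariant under $T_dZ$, and so is the set itself. $\square$

Now we let the base point move. Part (a) below rests on the known invariance of second order contingent sets under the Clarke tangent cone (see [11], Proposition 1).

**LEMMA 3.2:** *A closed definable set $X$ has a finite partition into definable $C^2$ manifolds such that, for each member $M$ and each $x\in M$,*

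*(a) $T^2(X,x,d)+T_xM=T^2(X,x,d)$ for every $d\in\mathbb R^n$;*

*(b) $T^2(X,x,\gamma'(0))=\gamma''(0)+T(X,x)$ for every $C^2$ curve $\gamma$ in $M$ with $\gamma(0)=x$.*

*Proof:* Start with a partition satisfying Whitney's condition (a), and let $x\in M$ and $v\in T_xM$. Since $T_{x'}M'\subseteq T(X,x')$ for $x'$ in a member $M'$, we have $\operatorname{dist}(v,T(X,x'))\to0$ as $x'\to x$ in $X$. By Theorem 6.26 of [16], $v$ lies in the Clarke tangent cone. This means that, whenever $x_k\to x$ in $X$ and $\tau_k\downarrow0$, there are $v_k\to v$ with $x_k+\tau_kv_k\in X$. Taking $x_k=x+t_kd+\frac12t_k^2w_k$ and $\tau_k=\frac12t_k^2$ proves (a). This property is preserved when the partition is refined.

For $x\in X$ and $\tau>0$, put
$$\delta_\tau(x,v):=\tau^{-1}\operatorname{dist}(x+\tau v,X)\in[0,|v|].$$
By definability it has a limit $\delta(x,v)$ as $\tau\downarrow0$, and this limit vanishes exactly when $v\in T(X,x)$. Call $x\in M$ *good* if, for every $v$, we have $\delta_\tau(x',v)\to\delta(x,v)$ as $\tau\downarrow0$ and $x'\to x$ in $M$. At a good point,
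$$2t^{-2}\operatorname{dist}\big(x+t\gamma'(0)+\tfrac12t^2(\gamma''(0)+v),X\big)=\delta_{t^2/2}(\gamma(t),v)+o(1)\longrightarrow\delta(x,v),$$
which gives (b).

To find good points we use the classical Baire–Osgood argument. For rational $v$ and integers $i,m\ge1$, the set
$$F_{v,i,m}:=\{x\in M:\ |\delta_\tau(x,v)-\delta_{\tau'}(x,v)|\le1/i\ \ \forall\,\tau,\tau'\in\,]0,1/m[\,\}$$
is closed in $M$, and these sets cover $M$ as $m$ varies. Let $x$ lie on none of their relative boundaries. Given $v$ and $i$, it is interior to some $F_{v,i,m}$. Fixing $\tau'<1/m$, we get for $x'\in M$ near $x$ and $\tau<1/m$
$$|\delta_\tau(x',v)-\delta(x,v)|\le 2/i+|\delta_{\tau'}(x',v)-\delta_{\tau'}(x,v)|.$$
Each $\delta_\tau$ is continuous in $x$ and 1-Lipschitz in $v$, so $x$ is good.

The points which are not good therefore form a definable meagre subset of $M$, whose closure in $M$ has dimension less than $\dim M$. Remove this closure from $M$, partition it into definable $C^2$ manifolds, and repeat on each of them. The process ends because the dimensions decrease. $\square$

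For a definable $X$, fix such a partition. Given $x\in M$ and $d\in T(X,x)$, let $V(x,d)$ be the set of vectors $v$ such that

- $T^2(X,x,d)+\mathbb Rv=T^2(X,x,d)$;
- $\xi v=0$ for every linear form $\xi$ which is nonnegative on $T(X,x)$ and vanishes at $d$.

This is a subspace which depends definably on $(x,d)$. By (1) and Lemma 3.2(a), it does not change when $d$ is multiplied by a positive number, and
$$T_xM+\mathbb Rd\subseteq V(x,d).\tag{5}$$

**LEMMA 3.3:** *If $X$ is definable and $x\in X$, the set*
$$Z_m(x):=\{d\in T(X,x):\ |d|=1,\ \dim V(x,d)=m\}$$
*has dimension at most $m-1$.*

*Proof:* Otherwise the positive multiples of its elements contain a $C^1$ manifold $Z\subseteq T(X,x)$ of dimension greater than $m$. Let $d\in Z$. A form $\xi$ as above attains its minimum over $Z$ at $d$, so it vanishes on $T_dZ$. By Lemma 3.1, $T_dZ\subseteq V(x,d)$ for some $d\in Z$. This contradicts $\dim V(x,d)=m$. $\square$

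## 4. GENERIC OPTIMALITY CONDITIONS WITH A SET CONSTRAINT

We first count the Jacobians which are degenerate on the subspaces $V(x,d)$.

**LEMMA 4.1:** *Let $X$ be definable. There are definable sets $W_4,W_5\subseteq X\times\mathbb R^{\ell\times n}$, with $\dim W_i\le\ell n+\ell-i$, which have the following property. Let $x\in M$, $0\ne d\in T(X,x)$, $B\in\mathbb R^{\ell\times n}$ and $\emptyset\neq I\subseteq J$ satisfy $B_Id=0$, and let $c$ be the codimension of $B_IV(x,d)$ in $\mathbb R^I$.*

*(i) If $(x,B)\notin W_5$, then $c\le2$.*

*(ii) If $(x,B)\notin W_4$, then either $c\le1$ or*
$$B\,T_xM\text{ has codimension two in }\mathbb R^\ell\quad\text{and}\quad T_xM\cap\ker B=\mathbb Rd.\tag{6}$$

*Proof:* Fix a member $M$ of dimension $k$, a set $I$, and integers $m\ge1$ and $c\ge2$. Let $W$ be the definable set of pairs $(x,B)$, with $x\in M$, for which some $d\in Z_m(x)$ satisfies $B_Id=0$ and $\operatorname{codim}B_IV(x,d)=c$. Only finitely many such sets are nonempty, and for these $m\ge k$ by (5).

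Fix $(x,d)$. The equation $B_Id=0$ imposes $|I|$ independent conditions on $B$. The induced map $V(x,d)/\mathbb Rd\to\mathbb R^I$ must have a cokernel of dimension $c$ and a kernel of dimension
$$e:=m-1-|I|+c\ge0.$$
Such maps form a manifold of codimension $ce$. By Lemma 3.3, the pairs $(x,d)$ form a set of dimension at most $k+m-1$. Therefore
$$\dim W-\ell n\le k+m-1-|I|-ce=|I|+1-2c-(m-k)-(c-2)e.$$

If $c\ge3$, this is at most $\ell-5$. Let $W_5$ be the union of the corresponding sets $W$; then (i) holds.

If $c=2$, the bound is at most $\ell-4$, unless $I=J$ and $m=k$. In that case $V(x,d)=T_xM$ and $k=\ell-1+e$. The restriction of $B$ to $T_xM$ has a cokernel of dimension two and a kernel of dimension $e+1$. Counting without reference to $d$, we obtain
$$\dim W-\ell n\le k-2(e+1)=\ell-3-e.$$
This is at most $\ell-4$ unless $e=0$, in which case (6) holds. Let $W_4$ be the union of all the sets $W$ except those with $c=2$, $I=J$, $m=k$, $e=0$. $\square$

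**THEOREM 4.1:** *Let $X$ be closed and tame, and let $f$ be of class $C^2$. For almost every $A\in\mathbb R^{\ell\times n}$ the following statements hold.*

*(i) $G^*(f+A,X)$, and hence $G(f+A,X)$, is empty if $\ell\le3$ and has Hausdorff dimension at most $\ell-4$ if $\ell\ge4$.*

*(ii) If $X$ is a finite union of polyhedra, $G(f+A,X)$ is empty if $\ell\le4$ and has Hausdorff dimension at most $\ell-5$ if $\ell\ge5$.*

*Proof:* All the notions involved are local, so by a countable covering we may assume that $X$ is definable. In the first two steps $f$ is an arbitrary $C^2$ map and $x\in M$ is a local vector minimum point which has a weight. We write $B:=\nabla f(x)$ and $q(d):=\nabla^2f(x)(d,d)$.

*Step 1: if $(x,B)\notin W_4$, there is a uniform weight.* Call a nonzero direction *exceptional* if it satisfies (6). We claim that every weight $\theta$ satisfies (3) in every descent direction $d$ which is not exceptional.

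This is clear for $d=0$. Let $d\ne0$, $w\in T^2(X,x,d)$, $I:=J(x,d)$ and $V:=V(x,d)$. By (4), $\theta$ is supported in $I$, and the form $\theta B$ vanishes at $d$, hence on $V$. By Lemma 4.1(ii), $B_IV$ is then the whole hyperplane orthogonal to $\theta_I$. If $\theta[Bw+q(d)]<0$, the affine hyperplane $B_I(w+V)+q_I(d)$ contains a negative multiple of $(1,\dots,1)$. Since $w+V\subseteq T^2(X,x,d)$, this contradicts Theorem 2.1. The claim follows.

If there are no exceptional directions, we are done. Otherwise they are the nonzero multiples of one vector $d_0\in T_xM\cap\ker B$. Choose a $C^2$ curve $\gamma$ in $M$ with $\gamma(0)=x$ and $\gamma'(0)=d_0$, and put
$$E:=B\,T_xM,\qquad C:=B\,T(X,x),\qquad y:=B\gamma''(0)+q(d_0).$$
Lemma 3.2 gives $C+E=C$ and
$$B\,T^2(X,x,sd_0)+q(sd_0)=s^2y+C\qquad\forall\, s\in\mathbb R.$$
The set $\operatorname{conv}C$ contains no negative vector because a weight exists, and $y+C$ contains none by Theorem 2.1. Lemma 2.1 provides a weight with $\theta y\ge0$. It satisfies (3) in the exceptional directions, and in the other descent directions by the claim.

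*Step 2: if $X$ is a finite union of polyhedra and $(x,B)\notin W_5$, there is no gap at $x$.* Let $d\ne0$ be a descent direction with $T^2(X,x,d)\neq\emptyset$. This set is the union of the cones $T(T(P,x),d)$, over the polyhedra $P$ of the union with $x\in P$ and $d\in T(P,x)$. With $I:=J(x,d)$, put
$$E:=B_IV(x,d),\qquad C:=B_I\,T^2(X,x,d),\qquad y:=q_I(d).$$
Then $C$ is a cone, $C+E=C$, and $E$ has codimension at most two by Lemma 4.1(i).

If $\theta$ is a weight, (4) shows that $\theta B$ is nonnegative on each $T(T(P,x),d)$ and that $\theta$ is supported in $I$. So $\operatorname{conv}C$ contains no negative vector. Neither does $y+C$, by Theorem 2.1. By Lemma 2.1, some nonzero vector of $\mathbb R^I_+$ is nonnegative on $y+\operatorname{cl\,conv}C$. This excludes a gap in the direction $d$.

*Step 3: perturbation.* The map $\Phi(x,B):=B-\nabla f(x)$ is locally Lipschitz. Apply Steps 1 and 2 to $f+A$. They show that the sets in (i) and (ii) lie in the projections to $\mathbb R^n$ of $W_i\cap\Phi^{-1}(A)$, for $i=4$ and $i=5$ respectively.

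If $\ell<i$, then $\dim W_i<\ell n$, so $\Phi(W_i)$ is a null set. If $\ell\ge i$, we use Eilenberg's inequality for Hausdorff measures ([10], 2.10.25): for bounded $W$ and $s\ge0$,
$$\int^*\mathcal H^s(W\cap\Phi^{-1}(A))\,dA\le\text{const}\cdot\mathcal H^{\ell n+s}(W).$$
The right side vanishes when $W\subseteq W_i$ and $s>\ell-i$. Exhaust $W_i$ by countably many bounded sets and let $s$ decrease to $\ell-i$ along a sequence. Then almost every fibre has dimension at most $\ell-i$. $\square$

*Remark 4.1:* The sets $G$ and $G^*$ are invariant under $C^2$ changes of coordinates. These act on the pairs $(x,B)$ by $C^1$ maps, and Step 3 uses only the Hausdorff dimension of $W_i$. Hence each part of the theorem extends to regions which have the stated form in local $C^2$ coordinates. In particular, (ii) covers $C^2$ complementarity constraints whose active functions have linearly independent gradients.

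## 5. STABLE SECOND ORDER GAPS

In this section, closeness of maps refers to the $C^2$ norm on the closed unit ball. We begin by showing that both bounds of Theorem 4.1 are sharp. The case $c=2$ below unfolds a variant of Example 3.1 of [2].

**THEOREM 5.1:** *Let $c\in\{2,3\}$ and $\ell\ge c+2$. There are a quadratic map $f:\mathbb R^\ell\to\mathbb R^\ell$ and a closed semialgebraic set $X$, which is a union of two polyhedra if $c=3$, with the following property. For every $\tilde f$ close enough to $f$, the set $G(\tilde f,X)$ contains a nonempty $C^1$ manifold of dimension $\ell-c-2$, made of strict local minimum points.*

*Proof:* Split $J$ into $c$ nonempty groups. Let $R:\mathbb R^c\to\mathbb R^\ell$ repeat the $i$-th component on the $i$-th group. Let $P$ be a linear isomorphism of $\mathbb R^{\ell-c}$ onto the space of vectors whose components sum to zero in each group. Then $(v,y)\mapsto Pv+Ry$ is an isomorphism, and
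$$Pv+Ry\le0\ \Rightarrow\ y\le0,\qquad\qquad Pv\le0\ \Rightarrow\ v=0.\tag{7}$$
Write $x=(s,z,u)\in\mathbb R\times\mathbb R^{c-1}\times\mathbb R^{\ell-c}$ and set $f(x):=Pu+R\varphi(x)$, with the following data.

- If $c=2$, take $X:=\{x: z^2=s^4\}$ and
$$\varphi(x):=(su_1+2z-s^2,\ \ su_2-2z-s^2).$$
- If $c=3$, take $X:=\{x: z\ge0,\ z_1z_2=0\}$ and
$$\varphi(x):=(su_1+3z_1-2z_2-2s^2,\ \ su_2-2z_1+3z_2-2s^2,\ \ -2z_1-2z_2+3s^2).$$

We look for $\bar x=(s,0,u)$, with $s=0$ if $c=2$, and $d=(1,0,\eta)$ such that $\nabla\tilde f(\bar x)d=0$. For $\tilde f=f$ this equation reads, respectively,
$$P\eta+R(u_1,u_2)=0,\qquad P\eta+R(u_1-4s+s\eta_1,\ u_2-4s+s\eta_2,\ 6s)=0.$$
It holds at the origin, where the Jacobian with respect to $(\eta,u_1,u_2)$, respectively $(\eta,u_1,u_2,s)$, is invertible. Apply the implicit function theorem, with $\tilde f$ and the other $\ell-c-2$ components of $u$ as parameters. For $\tilde f$ close to $f$ we obtain a $C^1$ manifold of points $\bar x\in X$, of dimension $\ell-c-2$, on which $\bar x$ and $\eta$ are as small as we wish. We show that these points belong to $G(\tilde f,X)$.

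Write $x-\bar x=\sigma d+(0,z,v)$. Taylor's formula gives
$$\tilde f(x)-\tilde f(\bar x)=H(z,\sigma^2,v)+o(|z|+\sigma^2+|v|),\tag{8}$$
where
$$H(z,\tau,v):=\nabla\tilde f(\bar x)(0,z,v)+\tfrac12\tau\,\nabla^2\tilde f(\bar x)(d,d).$$
The linear map $H$ is as close as we wish to $H_0(z,\tau,v):=Pv+R\psi(z,\tau)$. Here $\psi$, together with a closed cone $Q$, is given as follows.

- If $c=2$: $\psi=(2z-\tau,\,-2z-\tau)$ and $Q=\{(z,\tau):|z|=\tau\}$.
- If $c=3$: $\psi=5(z_1,z_2,\tau)-2(z_1+z_2+\tau)(1,1,1)$ and $Q=\{(z,\tau)\ge0: z_1z_2\tau=0\}$.

At each nonzero point of $Q$, some component of $\psi$ is positive. For $c=3$, this is because the largest of $z_1,z_2,\tau$ is at least half their sum. By (7), some component of $H_0$ is positive at each nonzero point of $Q\times\mathbb R^{\ell-c}$. By compactness there is $\varepsilon>0$ such that, for $H$ close to $H_0$,
$$\max_jH_j(z,\tau,v)\ge\varepsilon(|z|+\tau+|v|)\qquad\forall\,(z,\tau)\in Q,\ \forall\, v.\tag{9}$$

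Every $x\in X$ has $(z,\sigma^2)\in Q$. So $\bar x$ is a strict local minimum point, by (8) and (9). Moreover,
$$\operatorname{cl\,conv}T(X,\bar x)=\{\sigma d+(0,z,v):\ (z,0)\in Q\},$$
and $\nabla\tilde f(\bar x)$ maps such a vector to $H(z,0,v)$. By (9), there is no gap in the direction $0$.

Finally, $T^2(X,\bar x,d)$ consists of the vectors whose $z$-component is $\pm2$ if $c=2$, and it equals $X$ if $c=3$. Its convex hull contains $w=(0,2\bar z,0)$, with $\bar z=0$ in the first case and $\bar z=(1,1)$ in the second. At $w$, the left side of (2) is $2H(\bar z,1,0)$. This is close to $2H_0(\bar z,1,0)=(-2,\dots,-2)$, so there is a gap in the direction $d$. $\square$

Without tameness, two objectives are enough. We shall build a Cantor-like region which contains a gap point for every nearby objective. The nested selection of that point is reminiscent of the blenders of dynamics [4].

For $\alpha=(a,b)\in\mathbb R^2$ and $\omega\in\,]0,1]$, put
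$$d_\alpha:=(1,a,b),\qquad S_\alpha v:=(v_1,\ v_2+av_1,\ v_3+bv_1),\qquad \chi_\omega(\alpha):=\omega\,\big(b,\ a(1+b),\ \tfrac12b^2\big).$$
Thus $S_\alpha S_\beta=S_{\alpha+\beta}$ and $S_\alpha d_\beta=d_{\alpha+\beta}$. Let
$$\Omega_\varepsilon:=\{v\in\mathbb R^3:\ v_3+|v_2|>\tfrac15(v_1^2+|v_2|+|v_3|),\ \ v_3>-\varepsilon|v|\},$$
$$\Gamma_m:=\{(im^{-2}+jm^{-3},\ jm^{-2}):\ i,j\in\mathbb Z\}.$$
Every point of $\mathbb R^2$ is within $m^{-2}$ of the lattice $\Gamma_m$.

**LEMMA 5.1:** *Fix $\omega\in\,]0,1]$ and $\varepsilon>0$. For every large integer $m$, with $t:=m^{-7/4}$, we have*
$$v:=S_{-\beta}\big(\chi_\omega(\alpha')-\chi_\omega(\alpha)+\tau d_{\alpha'}+r\big)\in\Omega_\varepsilon$$
*whenever $\alpha,\alpha'\in\Gamma_m$ are distinct and of norm at most $\frac12$, $|\beta-\alpha|\le8m^{-2}$, $0\le\tau\le t$ and $|r|\le5t^2$.*

*Proof:* Let $\Delta:=|a'-a|+(b'-b)^2\le 2$. The number $a'-a$ is an integer multiple of $m^{-3}$, and if it vanishes then $|b'-b|\ge1/m$. Hence $\Delta\ge m^{-3}$. So $t$ and $m^{-2}$ are $o(\sqrt\Delta)$ as $m\to\infty$, uniformly in the data.

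For $\beta=\alpha$ and $r=0$, a direct computation gives
$$v=\omega\,\big(b'-b,\ (1+b')(a'-a),\ \tfrac12(b'-b)^2\big)+\tau\,(1,\ a'-a,\ b'-b).$$
Therefore, in general,
$$v_1=\omega(b'-b)+o(\sqrt\Delta),\quad v_2=\omega(1+b')(a'-a)+o(\Delta),\quad v_3=\tfrac12\omega(b'-b)^2+o(\Delta).$$
It follows that
$$v_3+|v_2|\ge\tfrac12\omega\Delta-o(\Delta),\qquad v_1^2+|v_2|+|v_3|\le\tfrac32\omega\Delta+o(\Delta).$$
Also $v_3\ge-o(\Delta)$, while $|v|\ge\frac14\omega\Delta$ for large $m$. These estimates give $v\in\Omega_\varepsilon$. $\square$

**THEOREM 5.2:** *Let $f(x):=(x_3+x_2,\ x_3-x_2)$. There is a compact set $X\subseteq\mathbb R^3$ such that, for every $\tilde f$ close enough to $f$, the set $G(\tilde f,X)$ contains a strict local minimum point.*

*Proof: Step 1: the region.* Let $m_0:=10$. Given $m_k$, put $\omega_k:=m_k^{-6}$ and $t_k:=m_k^{-7/4}$. Choose an integer $m_{k+1}\ge m_k^4$ for which the conclusion of Lemma 5.1 holds with $\omega=\omega_k$ and $\varepsilon=1/(k+1)$.

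We define a tree whose nodes carry pairs $(x,\beta)\in\mathbb R^3\times\mathbb R^2$. The root, of level $0$, is $(0,0)$. The children of a node $(x,\beta)$ of level $k$ are
$$\big(x+S_\beta\chi_{\omega_k}(\alpha),\ \beta+\alpha\big),\qquad\alpha\in\Gamma_{m_{k+1}},\quad|\alpha|\le6m_k^{-2}.$$
A node $(x,\beta)$ of level $k\ge1$ has two *satellites*, the points $x+t_kd_\beta+t_k^2(0,\pm2,-1)$. Let $X$ be the closure of the set of all satellites.

Suppose that $(x',\beta')$ is a proper descendant of a node $(x,\beta)$ of level $k$, and that $y$ is a satellite of $(x',\beta')$. Summing the increments gives
$$|\beta'-\beta|\le8m_k^{-2},\qquad|x'-x|\le m_k^{-6},\qquad|y-x|\le2m_k^{-6}\le t_k^2.\tag{10}$$
In particular, $X$ is a compact subset of the open unit ball, and $\|S_{\pm\beta}\|\le1.08$ at every node.

*Step 2: the point.* If $\tilde f$ is close to $f$, the equation $\nabla\tilde f(x)d_{\kappa(x)}=0$ defines a 1-Lipschitz map $\kappa$ from the unit ball to $\mathbb R^2$, with $|\kappa|\le2m_0^{-2}$. Call a node $(x,\beta)$ of level $k$ *compatible* if $|\kappa(x)-\beta|\le2m_k^{-2}$. The root is compatible.

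Every compatible node has a compatible child. Indeed, the map
$$\Psi(\alpha):=\kappa\big(x+S_\beta\chi_{\omega_k}(\alpha)\big)-\beta$$
is $\frac12$-Lipschitz on the disc $|\alpha|\le6m_k^{-2}$, and $|\Psi(0)|\le2m_k^{-2}$. So it has a fixed point of norm at most $4m_k^{-2}$. A point $\alpha\in\Gamma_{m_{k+1}}$ within $m_{k+1}^{-2}$ of it lies in the disc and satisfies $|\Psi(\alpha)-\alpha|\le2m_{k+1}^{-2}$.

We obtain an infinite branch of compatible nodes $(x^k,\beta^k)$, converging to some $(\bar x,\bar\beta)$. Then $\bar x\in X$ and $\bar\beta=\kappa(\bar x)$. Thus $d:=d_{\bar\beta}$ satisfies $\nabla\tilde f(\bar x)d=0$.

*Step 3: the shape of $X$ near $\bar x$.* Put $v(y):=S_{-\bar\beta}(y-\bar x)$. We claim that, for each $\varepsilon>0$,
$$v(y)\in\operatorname{cl}\Omega_\varepsilon\qquad\text{for all }y\in X\text{ close enough to }\bar x.\tag{11}$$
It suffices to consider satellites. By (10), the satellites $y^k_\pm$ of $(x^k,\beta^k)$ satisfy
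$$v(y^k_\pm)=(t_k,\ \pm2t_k^2,\ -t_k^2)+o(t_k^2),\tag{12}$$
and these vectors lie in $\Omega_\varepsilon$ for large $k$.

Let $y$ be a satellite of a node outside the branch, and let $k$ be the first level at which the path to that node leaves the branch. At level $k$, the branch and the path pass through children of $(x^{k-1},\beta^{k-1})$ with distinct parameters $\alpha$ and $\alpha'$. By (10),
$$y-\bar x=S_{\beta^{k-1}}\big(\chi_{\omega_{k-1}}(\alpha')-\chi_{\omega_{k-1}}(\alpha)+\tau d_{\alpha'}+r\big),\qquad|r|\le5t_k^2,$$
with $\tau=t_k$ if the node has level $k$, and $\tau=0$ otherwise. Lemma 5.1, with $\beta=\bar\beta-\beta^{k-1}$, gives $v(y)\in\Omega_{1/k}$. For fixed $k$, the vectors described in that lemma form a compact set which does not contain $0$. Hence $k\to\infty$ as $y\to\bar x$, and (11) follows.

*Step 4: the gap.* Let $\delta$ be the $C^2$ distance between $\tilde f$ and $f$. Since $f$ is linear and $\nabla\tilde f(\bar x)d=0$, for $y$ near $\bar x$ and $v=v(y)$ we have
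$$\tilde f(y)-\tilde f(\bar x)=(v_3+v_2,\ v_3-v_2)+O(\delta)\,(v_1^2+|v_2|+|v_3|),$$
with an absolute implied constant. By (11), $\bar x$ is a strict local minimum point when $\delta$ is small.

Since $\varepsilon$ is arbitrary in (11), we also have $T(X,\bar x)\subseteq S_{\bar\beta}\{v:v_3\ge0\}$. Let $\theta$ be the second row of the inverse of the Jacobian of $\tilde f$ with respect to $(x_2,x_3)$ at $\bar x$. It is close to $(\frac12,\frac12)$, and $\theta\nabla\tilde f(\bar x)S_{\bar\beta}v=v_3$. So $\theta$ is a weight.

Finally, (12) shows that $(0,\pm4,-2)\in T^2(X,\bar x,d)$. At the midpoint $w=(0,0,-2)$, the left side of (2) is $(-2,-2)+O(\delta)$. Hence $\bar x\in G(\tilde f,X)$. $\square$

Every closed set is the zero set of a $C^\infty$ function. Thus Theorem 4.1(i), which holds for analytic constraints, is false for $C^\infty$ ones.

**COROLLARY 5.1:** *The least number of objectives for which a stable second order gap exists is two among closed regions, four among semialgebraic or tame regions, and five among finite unions of polyhedra.*

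*Proof:* There is no gap when $\ell=1$. The other lower bounds follow from Theorem 4.1, since $f+A\to f$ in $C^2(K)$ as $A\to0$, for every closed ball $K$. Theorems 5.1 and 5.2 provide the examples. $\square$

## 6. A MULTIPLIERS RULE WITH GUIGNARD TYPE CONDITIONS

Now let $X=\{x: g(x)\le0,\ h(x)=0\}$, where $g$ and $h$ are $C^2$ vector functions. For $x\in X$, let $L(x)$ be the cone of directions $d$ with $\nabla h(x)d=0$ and $\nabla g_i(x)d\le0$ for all active $i$. For $d\in L(x)$, let $L^2(x,d)$ be the set of solutions $w$ of
$$\begin{cases}\nabla g_i(x)w+\nabla^2g_i(x)(d,d)\le0, & \text{for all } i \text{ with } g_i(x)=\nabla g_i(x)d=0,\\ \nabla h(x)w+\nabla^2h(x)(d,d)=0.\end{cases}$$
As in [2], the *Guignard second order constraint qualification* (GSOCQ) in the direction $d$ is the inclusion
$$L^2(x,d)\subseteq\operatorname{cl\,conv}T^2(X,x,d).$$
For $d=0$ it is the usual Guignard qualification. A *Karush–Kuhn–Tucker triple* for an objective $F$ at $x$ is a triple $(\theta,\lambda,\mu)$ with
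$$\theta\ge0,\quad\theta\ne0,\quad\lambda\ge0,\quad\lambda g(x)=0,\quad\theta\nabla F(x)+\lambda\nabla g(x)+\mu\nabla h(x)=0.$$

**THEOREM 6.1:** *Let $X$ be tame, $f$ of class $C^2$ and $\ell\le3$. For almost every $A$, the objective $F:=f+A$ has the following property. Let $x$ be a local vector minimum point which has a Karush–Kuhn–Tucker triple and satisfies the Guignard qualification. Then there is one vector $\theta$ such that, for each $d\in D(F,x)\cap L(x)$ in which (GSOCQ) holds, some Karush–Kuhn–Tucker triple $(\theta,\lambda,\mu)$ satisfies*
$$\big(\theta\nabla^2F(x)+\lambda\nabla^2g(x)+\mu\nabla^2h(x)\big)(d,d)\ge0.\tag{13}$$

*Proof:* Since $T(X,x)\subseteq L(x)$, the given triple provides a weight. By Theorem 4.1(i), there is a uniform weight $\theta$. By the Guignard qualification, $\theta\nabla F(x)$ is nonnegative on $L(x)$. So, by Farkas' lemma, the set $\Lambda$ of pairs $(\lambda,\mu)$ which complete $\theta$ to a triple is nonempty.

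Let $d$ be as in the statement. Applying the stationarity equation to $d$ shows that $\lambda_i\nabla g_i(x)d=0$ for all $i$ and all $(\lambda,\mu)\in\Lambda$. Hence the linear programs
$$\inf_{w\in L^2(x,d)}\theta\nabla F(x)w\qquad\text{and}\qquad\sup_{(\lambda,\mu)\in\Lambda}\big(\lambda\nabla^2g(x)+\mu\nabla^2h(x)\big)(d,d)$$
are dual to each other. Since $\Lambda\ne\emptyset$, their values coincide, and the supremum is either attained or $+\infty$. By (3) and (GSOCQ), the common value is at least $-\theta\nabla^2F(x)(d,d)$. This gives (13). $\square$

With four or more objectives the conclusion fails on an open set of problems, even if $\theta$ is allowed to depend on $d$.

*Example 6.1:* Describe the region of Theorem 5.1, for $c=2$, by
$$g(x):=(z-s^2,\ \ -z-s^2,\ \ s^4-z^2)\le0,$$
and take $\tilde f$, $\bar x$ and $d$ as in its proof. We have $L(\bar x)=T(X,\bar x)=\{x:z=0\}$. So even the Abadie qualification holds, and the existence of a weight yields a Karush–Kuhn–Tucker triple. For every $d'\in L(\bar x)$,
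$$T^2(X,\bar x,d')=\{w:|w_z|=2(d'_s)^2\},\qquad L^2(\bar x,d')=\{w:|w_z|\le2(d'_s)^2\}.$$
Thus (GSOCQ) holds in all these directions. However, $\nabla^2\tilde f(\bar x)(d,d)<0$ and $\nabla^2g(\bar x)(d,d)=(-2,-2,0)$. Hence no triple satisfies (13).

## 7. CONCLUDING REMARKS

On a tame region, a second order gap with two or three objectives, such as the one in [2], disappears under almost every linear perturbation. With four objectives it can persist. The minimum points constructed in Section 5 are strict, so the thresholds of Corollary 5.1 are the same for local Pareto minima with respect to $\mathbb R^\ell_+\setminus\{0\}$.

Two questions remain. The second order contingent set of a convex set need not be convex (see [11]), and Theorem 4.1 covers only the tame convex sets. Can the gap be stable on a convex region, and with how many objectives? Results on the boundary structure of convex bodies, such as [9], might replace tameness here. Moreover, in the theory of cluster sets, exceptional sets like that of Lemma 3.1 are known to be $\sigma$-porous [8]. Does a quantitative form of that lemma single out a natural class of regions whose threshold is three?
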